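# TailCoR without ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babić, Ley, Ricci and Veredas proved that TailCoR factors into a linear and a nonlinear component for elliptical distributions with finite variance. We find the exact scope of this factorization. It holds for all pairs of portfolios if and only if two interquantile ranges are proportional to a single Euclidean norm of the weights. This class is strictly larger than the elliptical family. In every dimension $N\ge2$ we construct skewed densities whose projections have exactly the interquantile ranges of a Gaussian, Student-$t$ or other smooth elliptical law, in all directions and at all levels. We also derive the limit law of the estimator with estimated standardization, without moment conditions.

## 1 Introduction

### Empirical motivation

TailCoR measures co-movement by standardizing two returns, projecting them on a line and taking a tail interquantile range. Its interpretation rests on Theorem 1 of Babić, Ley, Ricci and Veredas (2020), henceforth BLRV:
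$$\mathrm{TailCoR}^{\xi}=s_g\,s\,\sqrt{1+|\rho|}.\tag{1}$$
Here $\rho$ is the linear correlation, $s$ reflects the tails and is common to all pairs, and $s_g$ is a normalization.

That theorem assumes ellipticity and finite second moments. Stock returns, however, are more dependent in falling than in rising markets (Longin and Solnik, 2001), and they depart from ellipticity in other ways too (Chicheportiche and Bouchaud, 2010). It is therefore useful to know what (1) really requires.

### Literature review

TailCoR goes back to Ricci and Veredas (2012). Besides (1), BLRV state a central limit theorem that treats the standardization as known. Their extension to skewed mixtures concerns different, one-sided quantities and replaces $\rho$ by semi-correlations. We follow the numbering of their arXiv version.

Quantiles of projections are studied by Kong and Mizera (2012). By the Cramér–Wold theorem, they determine the distribution. Interquantile ranges are only differences of these quantiles, so that theorem does not apply to them.

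The closest known examples to ours are the multivariate Cauchy laws with a nonlinear location function (Ferguson, 1962; Letac and Piccioni, 2014, Proposition 5.1). When the even part of their spectral measure is uniform, all their unit projections have the same ranges. These laws have no mean, and this is unavoidable for that mechanism: if all projections are symmetric and integrable, the vector is symmetric about its mean.

Two ideas from elsewhere enter our proofs. Characterizing Euclidean norms through midpoints of chords is classical; see in particular Gurarii and Sozonov (1970). We need a version for two functions that are neither convex nor smooth. Our construction uses two devices of Nash (1954, 1956): cancelling an error with the square of a fast oscillation, and smoothing at each step of an iteration.

### This paper

Theorem 1 replaces the hypotheses of BLRV by a condition that is necessary and sufficient for (1) to hold for all pairs of portfolios. The same condition is equivalent to the optimality of the 45- or 135-degree projection.

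Theorem 2 shows that the condition is weaker than ellipticity, even when it is imposed at all levels, all moments exist and $\rho$ is the Pearson correlation. Near a smooth elliptical density it places no first-order restriction on skewness. In particular, interquantile ranges of projections do not characterize the Gaussian distribution. We know of no earlier non-elliptical example with a finite mean.

Theorem 3 gives the limit law of the feasible estimator on the larger class. The standardization contributes at first order, and the limit is a maximum of two Gaussian variables when $\rho=0$.

Section 2 contains the characterization, Section 3 the skewed distributions and Section 4 the estimation theory. Section 5 concludes. The proofs are in Appendix P.

## 2 TailCoR

### 2.1 Definition

Let $\mathbf X$ be a random vector of size $N\ge2$, and fix $\tau,\xi\in(1/2,1)$. For weights $a\neq0$, let $Q^p(a)$ be the $p$th quantile of the portfolio $a'\mathbf X$, and let
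$$W_p(a)=Q^p(a)-Q^{1-p}(a).$$

**G1** For every $a\ne0$, the distribution function of $a'\mathbf X$ is continuous, and its quantiles of orders $\tau,1-\tau,\xi,1-\xi$ are unique.

A *pair* means two linearly independent vectors $a,b$. Centering does not affect a range, so the tail range of the standardized pair projected at angle $\phi$ is
$$\mathrm{IQR}^{\xi}(a,b;\phi)=W_\xi\Big(\frac{a\cos\phi}{W_\tau(a)}+\frac{b\sin\phi}{W_\tau(b)}\Big).$$

**Definition 1** (BLRV) Let $s_g=\Phi^{-1}(\tau)/\Phi^{-1}(\xi)$, where $\Phi$ is the standard Gaussian distribution function. Then
$$\mathrm{TailCoR}^{\xi}(a,b)=s_g\max_{\phi}\mathrm{IQR}^{\xi}(a,b;\phi).$$

The coordinate vectors $\mathbf e_j,\mathbf e_k$ give the TailCoR of $X_j$ and $X_k$. Ellipticity is preserved by linear maps, so the theorem of BLRV covers every pair.

### 2.2 When the linear and nonlinear components disentangle

For a positive definite matrix $\Sigma$, write $\rho_\Sigma(a,b)=a'\Sigma b/\sqrt{a'\Sigma a\;b'\Sigma b}$.

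**Definition 2** $\mathbf X$ has *elliptical ranges* if there are a positive definite $\Sigma$ and a number $s>0$ such that
$$W_\tau(a)=\sqrt{a'\Sigma a}\quad\text{and}\quad W_\xi(a)=s\sqrt{a'\Sigma a}\qquad\text{for all }a\neq0 .$$

This involves only two levels. It requires no symmetry, density or moment.

**Theorem 1** Under **G1**, the following are equivalent.

(i) $\mathbf X$ has elliptical ranges.

(ii) For every pair, $\mathrm{IQR}^\xi(a,b;\phi)$ attains its maximum at $\phi=\pi/4$ or at $\phi=3\pi/4$.

(iii) There are a positive definite $\Sigma$ and $s>0$ such that, for every pair,
$$\mathrm{TailCoR}^{\xi}(a,b)=s_g\,s\,\sqrt{1+|\rho_\Sigma(a,b)|}.$$

(iv) Statement (iii) holds when the angle, instead of being optimized, is set to $\pi/4$ if $\rho_\Sigma(a,b)\ge0$ and to $3\pi/4$ otherwise.

The number $s$ is the same in (i), (iii) and (iv), and so is $\Sigma$ up to a positive factor.

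**Proof** See Appendix P.

Statement (ii) mentions no matrix and no formula. Thus the rule for the angle alone forces the whole factorization.

Under central symmetry, the theorem gives a converse to that of BLRV.

**Corollary 1** Let $\mathbf X$ be symmetric about $\mu$. If **G1** and one of (i)–(iv) hold for a fixed $\tau$ and every $\xi$, then $\mathbf X$ is elliptical.

**Proof** The matrix $\Sigma$ is fixed by $W_\tau$. The quantiles of $a'(\mathbf X-\mu)/\sqrt{a'\Sigma a}$ of orders $\xi$ and $1-\xi$ equal $\pm s/2$, so the law of this variable does not depend on $a$. Hence the characteristic function of $\mathbf X-\mu$ is a function of $a'\Sigma a$. Q.E.D.

## 3 Elliptical ranges under asymmetry

Without symmetry the converse fails. Having elliptical ranges is an affine invariant property, so it suffices to start from a spherical law. Let $B_R$ be the open ball of radius $R$.

**E1** The density $f_0$ on $\mathbb R^N$ is spherically symmetric and bounded away from zero on $B_R$. Its univariate marginal density $g$ is $C^\infty$ and positive on a neighbourhood of $[-R,R]$.

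The Gaussian, Student-$t$ and spherical stable densities satisfy **E1** for every $R$.

**Theorem 2** Let $N\ge2$, let $f_0$ fulfill **E1**, and fix an integer $n_0\ge0$. Let $h\in C_c^\infty(B_R)$ be any odd function with $\int y\,h(y)\,dy=0$. For all small $\varepsilon>0$ there is a probability density $f_\varepsilon$ with the following properties.

(a) For every $a\ne0$ and every $p\in(1/2,1)$, the range $W_p(a)$ is the same under $f_\varepsilon$ as under $f_0$.

(b) The difference $f_\varepsilon-f_0$ belongs to $C_c^\infty(B_R)$ and tends to zero in $C^{n_0}$ as $\varepsilon\to0$.

(c) For every smooth $\varphi$, $\ \varepsilon^{-1}\int\varphi\,(f_\varepsilon-f_0)\to\int\varphi\,h$.

(d) $\int y\,(f_\varepsilon-f_0)\,dy=0$, and $\int yy'(f_\varepsilon-f_0)\,dy$ is a multiple of the identity.

If $h\neq0$, then $f_\varepsilon$ has no centre of symmetry, and so it is not elliptical.

**Proof** See Appendix P.

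Let $\mathbf Y$ have density $f_\varepsilon$ and put $\mathbf X=\mu+\Sigma^{1/2}\mathbf Y$. By (a), formula (1) holds exactly for $\mathbf X$, for all pairs and all $\tau,\xi$, with the nonlinear component of $f_0$. By (d), its $\rho$ is the Pearson correlation whenever $f_0$ has finite variance. By (c), the leading term of the co-skewness tensor can be chosen freely.

**Corollary 2** For every $N\ge2$ there is a smooth, strictly log-concave density with a nonzero third central moment whose unit projections all have the interquantile ranges of $\mathcal N(0,1)$ at every level. Its TailCoR equals $\sqrt{1+|\rho|}$ for all pairs and levels, where $\rho$ is the Pearson correlation.

**Proof** Take $f_0$ standard Gaussian, $n_0=2$ and $\int y_1^3h\ne0$. By (b), the Hessian of $\log f_\varepsilon$ tends uniformly to minus the identity. The rest follows from (a), (c) and (d). Q.E.D.

The idea behind Theorem 2 is to shift the upper and lower quantiles of each projection by a common amount, as one shifts parallel tangents to obtain a convex body of constant width. The difficulty is that the shifted laws must be the projections of one distribution. For a compactly supported perturbation, the change in the $k$th moment must then be a polynomial of degree $k$ in the direction, for every $k$ (Helgason, 1965). For even $k$ these conditions have no linear term in the shift, so linearizing at $f_0$ does not solve them. We solve them with a sequence of ever faster oscillations.

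## 4 Estimation

We observe $\mathbf X_1,\dots,\mathbf X_T$, each distributed as $\mathbf X$. We use the $S$-mixing condition of Berkes, Hörmann and Schauer (2009), with a rate that need only be summable.

**S1** The process is strictly stationary. There are a non-increasing summable sequence $\kappa_m$ and random vectors $\mathbf X_t^{(m)}$ with $P(|\mathbf X_t-\mathbf X_t^{(m)}|>\kappa_m)\le\kappa_m$. For each $m$, blocks of $\{\mathbf X^{(m)}_t\}$ that are more than $2m$ apart are mutually independent.

**S2** (a) For $a\ne0$, $a'\mathbf X$ has a density $f_a(x)$ that is continuous in $(a,x)$ and positive at the quantiles in **G1**. (b) Locally uniformly on $(\mathbb R^N\setminus\{0\})\times\mathbb R$,
$$P\big(I_{\{a'\mathbf X\le x\}}\ne I_{\{b'\mathbf X\le y\}}\big)\le C(|a-b|+|x-y|).$$

Under a spherical law, rotating a halfspace about the origin through an angle $\theta$ changes its indicator with probability at most $\theta/\pi$. Hence **S2** holds for elliptical laws with a continuous positive marginal density. It also holds for their perturbations in Theorem 2.

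Let $\hat W_p$ denote sample ranges. Estimation takes three steps.

**Step 1** Compute $\hat a^\pm_{jk}=\big(\mathbf e_j/\hat W_\tau(\mathbf e_j)\pm\mathbf e_k/\hat W_\tau(\mathbf e_k)\big)/\sqrt2$.

**Step 2** Compute $\hat D^\pm_{jk}=s_g\hat W_\xi(\hat a^\pm_{jk})$ and $\widehat{\mathrm{TailCoR}}_{jk}=\max(\hat D^+_{jk},\hat D^-_{jk})$.

**Step 3** Estimate the components by
$$\hat\rho_{jk}=\frac{(\hat D_{jk}^+)^2-(\hat D_{jk}^-)^2}{(\hat D_{jk}^+)^2+(\hat D_{jk}^-)^2},\qquad \hat s_{jk}=\frac1{s_g}\sqrt{\frac{(\hat D_{jk}^+)^2+(\hat D_{jk}^-)^2}{2}}.$$

The formula for $\hat\rho_{jk}$ is that of Gnanadesikan and Kettenring (1972). It replaces the inversion of Kendall's correlation, whose justification uses ellipticity.

Let $a^\pm_{jk}$ be the population weights and $\rho_{jk}=\rho_\Sigma(\mathbf e_j,\mathbf e_k)$. Put $D^\pm_{jk}=s_gs\sqrt{1\pm\rho_{jk}}$ and
$$U_t^p(a)=\frac1{W_p(a)}\left[\frac{p-I_{\{a'\mathbf X_t\le Q^p(a)\}}}{f_a(Q^p(a))}-\frac{1-p-I_{\{a'\mathbf X_t\le Q^{1-p}(a)\}}}{f_a(Q^{1-p}(a))}\right].$$

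**Theorem 3** Let $\mathbf X$ have elliptical ranges, and assume **G1**, **S1** and **S2**. Then
$$\sqrt T(\hat D^\pm_{jk}-D^\pm_{jk})=\frac{1}{\sqrt T}\sum_{t=1}^TD^\pm_{jk}\Big[U^\xi_t(a^\pm_{jk})-\tfrac12U^\tau_t(\mathbf e_j)-\tfrac12U^\tau_t(\mathbf e_k)\Big]+o_p(1).\tag{2}$$
Jointly over $j<k$ and both signs, these variables converge in distribution to a centered Gaussian vector $(G^\pm_{jk})$ with the long-run covariance of the summands. Consequently
$$\sqrt T\big(\widehat{\mathrm{TailCoR}}_{jk}-\mathrm{TailCoR}^\xi(\mathbf e_j,\mathbf e_k)\big)\to_d\begin{cases}G^+_{jk},&\rho_{jk}>0,\\ G^-_{jk},&\rho_{jk}<0,\\ \max(G^+_{jk},G^-_{jk}),&\rho_{jk}=0.\end{cases}$$
The estimators $\hat\rho_{jk}$ and $\hat s_{jk}$ are jointly asymptotically normal in all three cases.

**Proof** See Appendix P.

Two comparisons with BLRV follow. First, the last two terms in (2) come from the standardization, which their Theorem 3 leaves out. Take i.i.d. Gaussian data with $\tau=0.75$ and $\xi=0.95$. As $|\rho|\to1$, the asymptotic variance of the relative error tends to $1.45$, against $0.78$ without these terms.

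Second, take known scales and i.i.d. elliptical data. The first term of (2) has variance $2(1-\xi)(2\xi-1)s_g^2/f^2$, where $f$ is the density of the projection at its $\xi$th quantile. This agrees with Corollary 1 of BLRV. Their Theorem 3 gives $4\xi(1-\xi)s_g^2/f^2$ instead, because its proof equates the sample range with twice the sample quantile. In their Gaussian design with $T=1000$, the two formulas give standard deviations $0.034$ and $0.050$. Their Table 1 reports $0.034$.

## 5 Conclusions

The factorization of TailCoR for all pairs of portfolios is equivalent to having elliptical ranges. This property is compatible with skewness under both light and heavy tails. A perfect fit of (1) therefore does not establish ellipticity, and a nonlinear component equal to its Gaussian value at every level does not establish Gaussianity.

Our skewed examples are small perturbations of elliptical laws. How skewed a distribution with Gaussian ranges can be remains open.

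## Appendix P: proofs

### Proof of Theorem 1

Write $\sigma=W_\tau$, $\omega=W_\xi$ and $\Gamma=\{\sigma=1\}$. By **G1**, both functions are even, positively homogeneous and positive away from the origin. They are continuous, because unique quantiles converge under convergence in distribution.

Under (i), any pair $a,b\in\Gamma$ satisfies
$$\omega(a\cos\phi+b\sin\phi)=s\sqrt{1+\rho_\Sigma(a,b)\sin2\phi}.$$
This gives (ii), (iii) and (iv).

For the converses we work in an arbitrary two-dimensional subspace. There $\Gamma$ is a continuous closed curve that meets each ray once. Parametrize it as $\gamma(t)$, where $t$ is the area swept by the radius. The map $\gamma$ is continuous and periodic. We use the following fact.

**(A)** For every small $h_1>0$ there is $h_0\in(0,h_1)$ with this property. For all $t$ and $0<|h|\le h_0$, there is $h'$ of the opposite sign, with $|h'|\le h_1$, such that $\gamma(t+h)+\gamma(t+h')$ is a positive multiple of $\gamma(t)$.

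Indeed, $D(t,h)=\det(\gamma(t),\gamma(t+h))$ has the sign of $h$ for small $h$, and it tends to zero with $h$ uniformly in $t$. The numbers $|D(t,\pm h_1)|$ are bounded away from zero. The intermediate value theorem therefore gives $h'$ with $D(t,h')=-D(t,h)$.

**(iii) or (iv) implies (i).** Choose coordinates in which $\Sigma$ is the identity. Letting $b\to a$ gives $\omega=s\sigma$. Let $c$ be a point of the curve $\Gamma$ with minimal Euclidean length $r$.

Under (iii), take orthogonal $a,b\in\Gamma$, neither parallel to $c$. The ellipse with semi-axes $a,b$ lies in $\{\sigma\le1\}$, so its radius in the direction of $c$ is at most $r$. Since $|a|,|b|\ge r$, both lengths equal $r$. By continuity, $\Gamma$ is a circle.

Under (iv), take $a\in\Gamma$ near $c$. By (A), choose $b\in\Gamma$ near $c$ with $a+b$ in the direction of $c$. If $\theta$ is the angle between $a$ and $b$, then (iv) gives $\sigma(a+b)=2\cos(\theta/2)$. Projection on the bisector gives $|a+b|\ge(|a|+|b|)\cos(\theta/2)$. Thus
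$$r=\frac{|a+b|}{\sigma(a+b)}\ge\frac{|a|+|b|}2,$$
so $|a|=r$. The set of minimizers is open and closed, and $\Gamma$ is again a circle.

This holds in every plane, so $\sigma$ is a multiple of the Euclidean norm. That proves (i) and the last sentence of the theorem.

**(ii) implies (i).** If a pair $a,b\in\Gamma$ is closer than some fixed distance, then $\omega(a-b)<\omega(a+b)$. The optimal angle is then $\pi/4$, which means that
$$\omega\big((a+b)+x(a-b)\big)\le\sqrt{1+x^2}\;\omega(a+b)\qquad\text{for all real }x.\tag{3}$$
Take $h_1$ so small that (3) applies to all pairs in (A).

Let $u_\theta=(\cos\theta,\sin\theta)$ and $\ell(\theta)=\log\omega(u_\theta)$. Suppose that $a+b$ has direction $u_\theta$ and that $a-b$ is parallel to $u_{\theta+\pi/2}+\kappa u_\theta$. The vector $(1+\kappa x)u_\theta+xu_{\theta+\pi/2}$ has angle $\theta+x+O(x^2)$ and length $1+\kappa x+O(x^2)$. Hence (3) gives
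$$\ell(\theta+x)\le\ell(\theta)-\kappa x+O(x^2).\tag{4}$$

If (4) holds at $\theta$ for two values of $\kappa$, then $\theta$ is a strict local maximum of $\vartheta\mapsto\ell(\vartheta)+q\vartheta$ for any rational $q$ strictly between them. A function has at most countably many strict local maxima. So, for $t$ outside a countable set, all short chords with midpoint on the ray through $\gamma(t)$ are parallel.

For such $t$, let $M_t$ be the linear reflection that fixes $\gamma(t)$ and reverses these chords. By (A), it maps the arc from $\gamma(t)$ to $\gamma(t+h)$ onto an arc of $\Gamma$ that leaves $\gamma(t)$ on the other side. Since $\det M_t=-1$, it preserves swept areas. Therefore $M_t\gamma(t+h)=\gamma(t-h)$ for $|h|\le h_0$. Taking determinants,
$$D(t+x,h)=D(t-x-h,h)\qquad\text{whenever }|x|,|x+h|\le h_0 .$$
By continuity this holds for all $t$. It shows that, for $0<h\le h_0$, the function $D(\cdot,h)$ is locally constant, and hence equal to a constant $D(h)$. The linear relation among three vectors of the plane now reads
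$$\gamma(t+h)+\gamma(t-h)=\frac{D(2h)}{D(h)}\,\gamma(t),\qquad 0<h\le h_0/2 .$$

Let $P$ be the period of $\gamma$. If its $n$th Fourier coefficient is nonzero, then $2\cos(2\pi nh/P)=D(2h)/D(h)$ for all these $h$. Only one value of $|n|$ can occur, so $\Gamma$ is an ellipse centered at the origin.

Choose coordinates in which this ellipse is the unit circle. Apply (3) to pairs at a fixed small angle, placed symmetrically about $u_\theta$. Then (4) holds with $\kappa=0$, uniformly in $\theta$. Thus $|\ell(\theta+x)-\ell(\theta)|\le Cx^2$ for small $x$, and $\ell$ is constant.

So, in every plane, $\sigma^2$ is a quadratic form and $\omega/\sigma$ is constant. It follows that $\omega/\sigma$ is constant on $\mathbb R^N\setminus\{0\}$. The continuous function $\sigma^2$ obeys the parallelogram law, so it is a quadratic form on $\mathbb R^N$. Q.E.D.

### Proof of Theorem 2

We reduce the problem to one nonlinear equation, expand that equation in Lemma 1 and solve it in Lemma 2.

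**Notation.** Let $d$ be the odd number among $N$ and $N+1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\|\cdot\|_k$ be the $C^k$ norm.

The Radon transform $\mathcal R\psi(x,u)$ is the integral of $\psi$ over the hyperplane $\{y:u'y=x\}$. It maps a density to the densities of its projections. It satisfies $\mathcal R\Delta=\partial_x^2\mathcal R$. The Fourier transform of $\mathcal R\psi(\cdot,u)$ at $t$ is $\hat\psi(tu)$; we call this the slice identity.

A function $F$ on $\mathbb R\times\mathbb S$ is *symmetric* if $F(-z,-u)=F(z,u)$. It then splits as $F_e+F_o$, where $F_e$ is even in each variable and $F_o$ is odd in each variable. Let $\mathcal O$ be the space of smooth functions that are odd in each variable. We say that $F$, or $\psi$, has *radius* $r$ if it vanishes for $|z|\ge r$, or for $|y|\ge r$.

Only the values of $g$ on $[-R,R]$ matter in the two lemmas. There we may assume that $g$ is smooth, even and positive on $\mathbb R$, and constant near infinity.

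**The equation.** Call $V\in\mathcal O$ *admissible* if it has radius less than $R$ and $\|V\|_3\le c_0$. The constant $c_0$ is so small that
$$m=V_z/g\qquad\text{satisfies}\qquad |m_z|\le\tfrac14,\quad|\nabla_um_z|\le\tfrac14 .$$
The function $m$ is even in $z$. It will be the shift of the quantiles.

The map $z\mapsto H(z,u)=z+m(z,u)$ is an increasing diffeomorphism, equal to the identity beyond the radius of $V$. Let $L(\cdot,u)$ be its inverse. We write $F\circ H$ for $F(H(z,u),u)$, and likewise for $L$. Both compositions preserve symmetry. Define
$$\mathcal N(V)(x,u)=\min_z\Big\{V(z,u)+\int_z^x(x-t)g(t)\,dt\Big\}.$$
The expression in braces has $z$-derivative $g(z)(H(z,u)-x)$, so the minimizer is $z=L(x,u)$. Thus $\mathcal N(V)$ is smooth and symmetric, and it has the radius of $V$. Moreover $\partial_x\mathcal N(V)=\int_L^xg$, which gives
$$g-\partial_x^2\mathcal N(V)=g(L)\,L_x.\tag{5}$$

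**Lemma 1** Let $V$ and $V+v$ be admissible. Let $H$ belong to $V$, and put $J=1/(4gH_z)$. Then
$$\big\|\big(\mathcal N(V+v)-\mathcal N(V)\big)\circ H-v+2Jv_z^2\big\|_0\le C\|v\|_2^3 .$$
In particular, $\|\mathcal N(v)-v\|_0\le C\|v\|_2^2$ for admissible $v$.

**Proof** Fix $(z,u)$ and put $x=H(z,u)$. Let $P$ be the function minimized in $\mathcal N(V)(x,u)$. Then $P'(z)=0$ and $P''(z)=1/(4J)$, and $P'''$ is bounded within any fixed distance of $z$.

The minimizer $z+t$ of $P+v$ solves $g\,(H-x)=-v_z$, so $|t|\le C\|v\|_1$. The minimizer $t=-4Jv_z$ of the quadratic
$$P(z)+v+v_zt+t^2/(8J)$$
obeys the same bound. On this range, $P+v$ and the quadratic differ by $O(\|v\|_2^3)$, and hence so do their minima. The minimum of the quadratic is $P(z)+v-2Jv_z^2$. The last claim is the case $V=0$. Q.E.D.

**Lemma 2** Let $V_*\in\mathcal O$ have radius $r_0<R$. For all small $\varepsilon>0$ there are an admissible $V$ and $\psi\in C^\infty(\mathbb R^d)$ of radius less than $R$ such that
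$$\mathcal N(V)=\varepsilon V_*+\mathcal R\psi .$$
As $\varepsilon\to0$, $\|\psi\|_{n_0+2}\to0$ and $\|\mathcal R\psi\|_0=o(\varepsilon)$.

**Proof**

*Step 1: the iteration.* Start from $V_0=\varepsilon V_*$ and $\psi_0=0$. We construct $V_q$ and $\psi_q$, and write
$$E_q=\mathcal N(V_q)-\varepsilon V_*-\mathcal R\psi_q,\qquad\delta_q=\|E_q\|_0 .$$
Lemma 1 gives $\delta_0\le C_*\varepsilon^2$ for some $C_*>0$. Put $K=10(n_0+d+4)$ and define
$$\lambda_0^{-K}=C_*\varepsilon^2,\qquad\lambda_{q+1}=\lambda_q^{5/4},\qquad r_{q+1}=r_q+5\lambda_q^{-1/16}.$$
For small $\varepsilon$ we have $\sum_q\lambda_q^{-\theta}\le C_\theta\lambda_0^{-\theta}$ for each $\theta>0$, and $\sup_qr_q<R$.

We prove by induction that $V_q\in\mathcal O$, that $V_q$ and $\psi_q$ have radius $r_q$, that $\delta_q\le\lambda_q^{-K}$, and that for all $p<q$ and all $k$
$$\|V_{p+1}-V_p\|_k\le C_k'\,\delta_p^{1/2}\lambda_{p+1}^k,\qquad\|\psi_{p+1}-\psi_p\|_k\le C_k''\,\delta_p^{1/2}\lambda_{p+1}^{k+d+1}.\tag{6}$$

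No constant will depend on $q$ or $\varepsilon$. The $C_k'$ will come from admissibility alone, and the $C''_k$ from the $C_j'$, so their choice is not circular. Only finitely many constants enter the smallness condition on $\varepsilon$.

Assume the claims up to stage $q$. If $\delta_q=0$, keep the sequences constant from then on. Otherwise, note that
$$\delta_p^{1/2}\lambda_{p+1}^{n_0+d+3}\le\lambda_p^{-1}\qquad(p\le q).\tag{7}$$
Summing (6) therefore gives
$$\|V_q\|_{k+3}+\|\psi_q\|_k\le C_k\lambda_0^{-1}\lambda_q^k\qquad(k\ge0).\tag{8}$$
In particular $V_q$ is admissible. Let $m,H,L,J$ belong to $V_q$, and abbreviate
$$\delta=\delta_q,\quad r=r_q,\quad\lambda=\lambda_q,\quad\gamma=\lambda^{-1/16},\quad\nu=\lambda^{9/8},\quad\Lambda=\lambda^{5/4}.$$
Call a function *negligible* if its supremum norm is at most $C_n\lambda^{-n}$ for every $n$.

By (8), the chain rule and $H_z\ge3/4$, the derivatives of order $k+1$ of $H$ and $L$ are $O(\lambda^k)$. Composition with either map therefore preserves any family of bounds $\|F\|_k\le C_kM\kappa^k$, $k\geq0$, with $\kappa\ge\lambda$. It also follows that
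$$\|E_q\circ H\|_k+\|J\|_k\le C_k\lambda^k.\tag{9}$$

For $j=1,\dots,5$ choose even cutoffs $\zeta_j(z)\in[0,1]$ with $\|\zeta_j\|_k\le C_k\gamma^{-k}$. The cutoff $\zeta_j$ equals one for $|z|\le r+(j-1)\gamma$ and has radius $r+j\gamma$.

*Step 2: the amplitude.* We use a smoothing operator $\mathcal S$ that commutes with both sign changes and satisfies, for all $k$,
$$\|\mathcal SF\|_k\le C_k\nu^k\|F\|_0,\qquad\|F-\mathcal SF\|_0\le C_k\nu^{-k}\|F\|_k .$$
To obtain one, extend $F$ to $\mathbb R\times\mathbb R^d$ as $F(z,y/|y|)$ times a fixed radial cutoff around $|y|=1$. Convolve at scale $1/\nu$ with a radial Schwartz kernel whose Fourier transform equals one near zero, and restrict to $\mathbb R\times\mathbb S$.

Put $\bar E=\zeta_1\mathcal S(E_q\circ H)$ and $\bar J=\mathcal SJ$. Both are symmetric. By (9), $\bar E-E_q\circ H$ and $\bar J-J$ are negligible.

Admissibility bounds $\|J\|_1$ and $1/J$, so $\bar J$ is bounded above and away from zero. Also $\|\bar E\|_k\le C_k\delta\nu^k$. Let $\delta'$ be a fixed multiple of $\delta$ with $\delta'\ge2\|\bar E\|_0$, and define
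$$A=\zeta_2\sqrt{(\delta'+\bar E_e)/\bar J_e},\qquad b=A^2\bar J_o-\bar E_o .$$
Then $A$ is smooth and even in each variable, and $b\in\mathcal O$. Since $\zeta_2=1$ on the support of $\bar E$,
$$\bar E+b-\bar JA^2=-\delta'\zeta_2^2,\qquad\|A\|_k\le C_k\delta^{1/2}\nu^k,\qquad\|b\|_k\le C_k\delta\nu^k.\tag{10}$$

*Step 3: the oscillation.* Define
$$\Theta(z,u)=\sum_{l=1}^du_l\cos(l\Lambda z),\qquad w(z,u)=\zeta_3(z)\int_0^z(A\Theta)(t,u)\,dt .$$
Then $w\in\mathcal O$. Because $\sum_l u_l^2=1$, the function $2\Theta^2-1$ is a combination of $\cos(l\Lambda z)$, $1\le l\le2d$, with coefficients polynomial in $u$. It has no non-oscillating term.

We need three properties of $w$.

First, since $A$ is even in $z$,
$$w=\operatorname{Re}\sum_{l=1}^d\zeta_3u_la_le^{il\Lambda z},\qquad a_l(z,u)=\tfrac12\int\operatorname{sign}(t)A(z-t,u)e^{-il\Lambda t}\,dt .$$
Differentiating under the integral gives $\|a_l\|_k\le C_k\delta^{1/2}\nu^k$. Hence $\|w\|_k\le C_k\delta^{1/2}\Lambda^k$.

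Second, one integration by parts in the definition of $w$ gives
$$\|w\|_0\le C\delta^{1/2}\nu/\Lambda.\tag{11}$$

Third, $w_z-A\Theta$ is negligible. Indeed, where $\zeta_3'\ne0$, the integral in the definition of $w$ equals $\pm\frac12\int_{\mathbb R}A\Theta$. Each integration by parts in this integral gains a factor $\nu/\Lambda=\lambda^{-1/8}$.

Put $v=b+w$ and $V_{q+1}=V_q+v$. This gives the first bound in (6) for $p=q$, and $V_{q+1}$ is admissible by (7). Moreover, $v_z^2=A^2\Theta^2+O(\delta^{3/2}\nu^2)$ up to a negligible term. Lemma 1 and (10) now yield
$$\big(\mathcal N(V_{q+1})-\varepsilon V_*-\mathcal R\psi_q\big)\circ H=-\delta'\zeta_2^2+\Omega+O(\delta^{3/2}\Lambda^6)+\text{negligible},\tag{12}$$
where
$$\Omega=w-\bar JA^2(2\Theta^2-1)=\operatorname{Re}\sum_{l=1}^{2d}\alpha_le^{il\Lambda z}.$$
The function $\Omega$ is symmetric. Each $\alpha_l$ has radius $r'=r+3\gamma$ and satisfies $\|\alpha_l\|_k\le C_k\delta^{1/2}\nu^k$.

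Compose (12) with $L$. The cutoff $\zeta_2$ is unchanged, since $L$ preserves $[-r,r]$ and is the identity outside it. The term $\Omega$ becomes $G=\Omega\circ L$. This function is symmetric, has radius $r'$ and satisfies $\|G\|_k\le C_k\delta^{1/2}\Lambda^k$.

*Step 4: the two main terms are Radon transforms, up to a negligible error.* Let $F$ be smooth, symmetric and compactly supported, with Fourier transform $\hat F(t,u)$ in its first variable. Since $d$ is odd, polar coordinates give
$$(2\pi)^{-d}\int_{\mathbb R^d}\hat F\big(|\eta|,\eta/|\eta|\big)e^{i\eta'y}\,d\eta=c_d\int_{\mathbb S}(\partial_x^{d-1}F)(u'y,u)\,du=:\mathcal BF(y),\tag{13}$$
with a real constant $c_d$.

Take $\psi^{\rm rad}=\mathcal B(\zeta_2^2)$. Its Fourier transform is a radial Schwartz function, and the slice identity gives $\mathcal R\psi^{\rm rad}=\zeta_2^2$. Also $\|\psi^{\rm rad}\|_k\le C_k\lambda^{k+d-1}$. Up to a constant,
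$$\psi^{\rm rad}(y)=\int_{-1}^1(\zeta_2^2)^{(d-1)}(|y|t)\,(1-t^2)^{(d-3)/2}\,dt .$$
The weight is a polynomial of degree $d-3$. Integration by parts thus shows that $\psi^{\rm rad}$ has radius $r+2\gamma$.

We turn to $G$. Fix an even $\beta\in C_c^\infty(-1,1)$ equal to one near zero. Let $\psi^\sharp$ be the real Schwartz function with Fourier transform $(1-\beta(|\eta|))\hat G(|\eta|,\eta/|\eta|)$. We have
$$|\partial_t^j\nabla_u^l\hat G|\le C_{j,l,n}\|G\|_{l+n}(1+|t|)^{-n}.$$
Writing $\langle y\rangle=1+|y|$, Fourier inversion gives
$$\|\psi^\sharp\|_k\le C_k\delta^{1/2}\Lambda^{k+d+1},\qquad|\psi^\sharp(y)|\le C\Lambda^{3d+1}\langle y\rangle^{-2d}.\tag{14}$$

On $|t|\le1$, the function $\hat G(t,u)=\int\Omega\,e^{-itH}H_z\,dz$ is negligible, because each integration by parts gains $\nu/\Lambda$. By the slice identity and (13), both $\mathcal R\psi^\sharp-G$ and $\psi^\sharp-\mathcal BG$ are therefore negligible.

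We claim that $\mathcal BG$ is negligible on $|y|\ge r'+\gamma$. It is the real part of a finite sum of integrals
$$\int_{\mathbb S}\tilde\alpha_l(u)e^{il\Lambda\varphi(u)}\,du,\qquad\varphi(u)=L(u'y,u).$$
The amplitudes vanish unless $|\varphi(u)|\le r'$. Their derivatives of order $j$ are $O\big(\Lambda^{d-1}(\nu\langle y\rangle)^j\big)$.

Differentiating $H(\varphi(u),u)=u'y$ along the sphere gives, at $z=\varphi(u)$,
$$H_z\nabla\varphi=y-(z+m)u-\nabla_um .$$
Both $m$ and $\nabla_um$ vanish at $|z|=r'$, and their $z$-derivatives are at most $1/4$. Hence $|z|+|m|+|\nabla_um|\le r'$ for $|z|\le r'$. On the support of the amplitudes it follows that
$$|\nabla\varphi|\ge\tfrac45(|y|-r')\ge c\gamma\langle y\rangle .$$

The derivatives of $\varphi$ of order $j+1$ are $O(\langle y\rangle^{j+1}\lambda^j)$, and $\lambda/\gamma\le\nu$. So the derivatives of order $j$ of the field $\nabla\varphi/|\nabla\varphi|^2$ are $O\big((\gamma\langle y\rangle)^{-1}(\nu\langle y\rangle)^j\big)$. Each integration by parts along this field gains a factor
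$$\nu/(\gamma\Lambda)=\lambda^{-1/16},$$
uniformly in $y$. This proves the claim.

Thus $\psi^\sharp$ is negligible on $|y|\ge r+4\gamma$. Taking the geometric mean of this bound and the second bound in (14), we get $|\psi^\sharp(y)|\le C_n\lambda^{-n}\langle y\rangle^{-d}$ there, for every $n$. The function $\langle y\rangle^{-d}$ has uniformly bounded integrals over hyperplanes. Hence, for $\psi^{\rm osc}(y)=\zeta_5(|y|)\psi^\sharp(y)$, the difference $\mathcal R\psi^{\rm osc}-G$ is negligible.

Put
$$\psi_{q+1}=\psi_q+\psi^{\rm osc}-\delta'\psi^{\rm rad}.$$
This function has radius $r_{q+1}$, and the second bound in (6) holds for $p=q$.

*Step 5: convergence.* By (12) and Step 4, for every $n$,
$$\delta_{q+1}\le C\delta_q^{3/2}\lambda_{q+1}^6+C_n\lambda_{q+1}^{-n}.$$
For $M\ge40$ we have $6M/5-6\ge M+2$. Consequently
$$\delta_q\le\lambda_q^{-M}\quad\Longrightarrow\quad\delta_{q+1}\le C_M\lambda_{q+1}^{-M-2}.\tag{15}$$
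With $M=K$ and $\varepsilon$ small, this closes the induction.

Now fix such an $\varepsilon$. If $\delta_q\le\lambda_q^{-M}$ for all large $q$, then (15) gives the same statement for $M+1$. So $\delta_q$ decays faster than every power of $\lambda_q$. By (6), $V_q$ and $\psi_q$ converge in every $C^k$. Their limits $V$ and $\psi$ have radius less than $R$, and $V$ is admissible. They solve the equation, because $\mathcal N$ is continuous in the supremum norm.

By (6) and (7), $\|\psi\|_{n_0+2}\le C\lambda_0^{-1}\to0$. By (6), (10) and (11),
$$\|V\|_2\le C\varepsilon\lambda_0^{5/2},\qquad\|V-\varepsilon V_*\|_0\le C\varepsilon\lambda_0^{-1/8}.$$
Since $\varepsilon\lambda_0^5\to0$, Lemma 1 gives
$$\|\mathcal R\psi\|_0\le C\|V\|_2^2+\|V-\varepsilon V_*\|_0=o(\varepsilon).$$
Q.E.D.

**Completion of the proof of Theorem 2.** If $d=N$, put $\tilde h=h$. If $d=N+1$, let $\tilde h$ be the product of $h$ and a narrow even smooth bump of integral one in the last coordinate. In both cases $\tilde h$ is odd, has radius less than $R$, and has vanishing moments of orders zero and one. Therefore
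$$V_*(z,u)=-\tfrac12\int|z-u'y|\,\tilde h(y)\,dy$$
belongs to $\mathcal O$, has radius less than $R$, and satisfies $\partial_z^2V_*=-\mathcal R\tilde h$.

Apply Lemma 2. If $d=N+1$, restrict $u$ to the unit sphere of $\mathbb R^N$ and integrate $\psi$ over its last coordinate. This preserves the equation and the estimates. Define
$$f_\varepsilon=f_0+\varepsilon h-\Delta\psi .$$

Property (b) is immediate. The function $f_\varepsilon$ integrates to one, and by **E1** it is nonnegative for small $\varepsilon$. Property (d) follows from the conditions on $h$ and integration by parts, since $\int yy'\Delta\psi$ is $2\int\psi$ times the identity. The slice identity gives $\sup|\hat\psi|\le2R\|\mathcal R\psi\|_0=o(\varepsilon)$. Parseval's formula, applied after cutting $\varphi$ off outside $B_R$, then gives (c).

Under $f_\varepsilon$, the projection on a unit vector $u$ has density
$$g+\varepsilon\mathcal Rh-\partial_x^2\mathcal R\psi=g-\partial_x^2\mathcal N(V).$$
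By (5), this is the density of $H(Z,u)$, where $Z$ has density $g$. If $z_p$ is the $p$th quantile of $Z$, then
$$Q^p(u)=z_p+m(z_p,u).$$
Since $z_{1-p}=-z_p$ and $m$ is even in $z$, we obtain $W_p(u)=2z_p$. This is (a).

Finally, suppose that $f_\varepsilon$ is symmetric about a point $c$. Then $m(z_p,u)=u'c$ for all $p$ and $u$. As $m$ vanishes for $z$ near $R$, we get $c=0$ and $m=0$ in all these directions. Hence $f_\varepsilon=f_0$ by the Cramér–Wold theorem. For $h\ne0$ and small $\varepsilon$, this contradicts (c). Q.E.D.

### Proof of Theorem 3

We follow the argument of Ghosh (1971), allowing the direction to be estimated. For fixed directions under $S$-mixing, see Dominicy et al. (2013).

For $\theta=(a,x)$, let $I_\theta$ be the indicator of $\{y:a'y\le x\}$. Write
$$\mathbb G_TF=T^{-1/2}\sum_t\big(F(\mathbf X_t)-\mathrm EF(\mathbf X_t)\big).$$
By **S1** and **S2**, $P\big(I_\theta(\mathbf X_t)\ne I_\theta(\mathbf X_t^{(m)})\big)\le C\kappa_m$, locally uniformly in $\theta$. So any bounded function $F$ of a fixed number of such indicators satisfies
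$$|\mathrm{Cov}(F(\mathbf X_0),F(\mathbf X_l))|\le C\min\big(\mathrm E|F(\mathbf X_0)|,\ \kappa_{\lfloor(l-1)/2\rfloor}\big),\qquad l\ge3.\tag{16}$$
The first bound in the minimum holds for every $l$.

*Step 1: a central limit theorem.* Fix such an $F$, with long-run variance $v^2$. Since $m\kappa_m\to0$, we can choose $m=o(\sqrt T)$ with $\sqrt T\kappa_m\to0$. Choose $n$ with $m=o(n)$ and $n=o(\sqrt T)$.

Split the sample into blocks of length $n$, separated by gaps of length $2m+1$. By (16), the sum over the gaps and the remainder has variance $o(T)$. Replacing $\mathbf X_t$ by $\mathbf X^{(m)}_t$ in the blocks and recentering costs $O(T\kappa_m)=o(\sqrt T)$ in $L^1$.

The new block sums are independent and bounded by $O(n)=o(\sqrt T)$. Their variances are $nv^2+o(n)+O(n^2\kappa_m)=nv^2+o(n)$. Lindeberg's theorem gives $\mathbb G_TF\to_d\mathcal N(0,v^2)$. Joint convergence follows by taking linear combinations.

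*Step 2: local equicontinuity.* We show that, for fixed $\theta_0$ and $M$,
$$\sup_{|\theta-\theta_0|\le M/\sqrt T}|\mathbb G_T(I_\theta-I_{\theta_0})|=o_p(1).\tag{17}$$
Cover the ball by cubes of side $\eta/\sqrt T$, whose number does not depend on $T$. Let $\theta$ lie in a cube with vertices $\theta_1,\theta_2,\dots$. Since $a'y-x$ is linear in $\theta$,
$$|I_\theta-I_{\theta_1}|\le F_T:=\sum_l|I_{\theta_l}-I_{\theta_1}|.$$
By **S2**, $\mathrm EF_T\le C\eta/\sqrt T$. Hence
$$|\mathbb G_T(I_\theta-I_{\theta_0})|\le|\mathbb G_T(I_{\theta_1}-I_{\theta_0})|+|\mathbb G_TF_T|+2C\eta .$$
By (16) and dominated convergence, the variances of $\mathbb G_T(I_{\theta_1}-I_{\theta_0})$ and $\mathbb G_TF_T$ tend to zero. Letting $\eta\to0$ proves (17).

*Step 3: quantiles in an estimated direction.* Let $\hat a=a+O_p(T^{-1/2})$ with $a\ne0$. Let $p$ be one of the four orders in **G1**, and put $\theta_0=(a,Q^p(a))$. Assumption **S2** gives $Q^p(\hat a)-Q^p(a)=O_p(T^{-1/2})$.

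Let $\hat F_{\hat a}$ be the empirical distribution function of the $\hat a'\mathbf X_t$. By (17) and the continuity of the densities,
$$\sqrt T\Big(\hat F_{\hat a}\big(Q^p(\hat a)+x/\sqrt T\big)-p\Big)=\mathbb G_TI_{\theta_0}+xf_a(Q^p(a))+o_p(1),$$
uniformly for bounded $x$. Put $x_T=-\mathbb G_TI_{\theta_0}/f_a(Q^p(a))$, which is $O_p(1)$. For each $\eta>0$, with probability tending to one, the left side is negative at $x_T-\eta$ and positive at $x_T+\eta$. Thus $\sqrt T(\hat Q^p(\hat a)-Q^p(\hat a))=x_T+o_p(1)$.

Subtracting the expansions for $p$ and $1-p$ gives
$$\hat W_p(\hat a)-W_p(\hat a)=\frac{W_p(a)}T\sum_tU^p_t(a)+o_p(T^{-1/2}),\qquad p\in\{\tau,\xi\}.\tag{18}$$

*Step 4: conclusion.* Put $x_j=W_\tau(\mathbf e_j)/\hat W_\tau(\mathbf e_j)$. By (18),
$$x_j-1=-T^{-1}\sum_tU^\tau_t(\mathbf e_j)+o_p(T^{-1/2}).$$
Since $\mathbf X$ has elliptical ranges,
$$s_gW_\xi(\hat a^\pm_{jk})=s_gs\sqrt{\frac{x_j^2+x_k^2\pm2\rho_{jk}x_jx_k}{2}}=D^\pm_{jk}\Big(1+\frac{x_j-1}2+\frac{x_k-1}2\Big)+O_p(T^{-1}).$$
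Combining this with (18) for $\hat a=\hat a^\pm_{jk}$ and $p=\xi$ gives (2). Step 1 gives the joint Gaussian limit.

If $\rho_{jk}\neq0$, the maximum of $\hat D_{jk}^+$ and $\hat D_{jk}^-$ selects the sign of $\rho_{jk}$ with probability tending to one. If $\rho_{jk}=0$, then $D^+_{jk}=D^-_{jk}$ and the continuous mapping theorem applies. The statement about $\hat\rho_{jk}$ and $\hat s_{jk}$ follows from the delta method. Q.E.D.
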